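# A curse of dimensionality for the relaxation method that no choice of parameters in [0, 2] avoids

Claude

*Autonomous unpublished manuscript*

**Abstract**

The relaxation method solves a system of linear inequalities by stepping towards a most violated one. Experiments have suggested that varying or randomizing the relaxation parameter shortens the way to an exact solution. We determine the worst case, up to a bounded error in the exponent. Suppose that the feasible set in $\mathbb R^n$ contains a ball, and let $\kappa$ be the initial distance to its center divided by its radius. If all parameters lie in $[2-1/(16\kappa),2]$, the method stops after $O(\kappa^{n/2+5/2}\log\kappa)$ iterations for fixed $n$, even with infinitely many inequalities. Conversely, for every $n\ge5$ and all large $\kappa$, there is one system on which every sequence of parameters in $[0,2]$ needs at least $\kappa^{n/2-1-o(1)}$ iterations. This includes sequences chosen at random or with full knowledge of the system.

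## 1 Introduction

Consider a linear semi-infinite system
$$\sigma=\{a_t'x\ge b_t,\ t\in T\},$$
where $x\in\mathbb R^n$, $n\ge2$, the index set $T$ is arbitrary, and $\|a_t\|=1$. Its feasible set is $F$. We write
$$\ell_t(x)=b_t-a_t'x,\qquad \mu(x)=\sup_{t\in T}\ell_t(x).$$
Given $x^0$ and $\kappa\ge1$, we say that $(\sigma,x^0)$ has *condition at most* $\kappa$ if $F$ contains a ball with center $\bar x$ and radius $\delta>0$ such that $\|x^0-\bar x\|\le\kappa\delta$.

The relaxation method is due to Agmon [1] and to Motzkin and Schoenberg [9]. The latter proved that the parameter $\lambda=2$, that is, reflection, gives finite termination when $\dim F=n$. They did so for finite systems and for the system of all supporting half-spaces of a bounded convex set. Goffin [3] extended termination on finite systems to parameters close to $2$. Goffin [4] and Telgen [12] showed, with ill-conditioned examples, that the number of iterations is not polynomial in the length of the data.

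González-Gutiérrez and Todorov studied the method for semi-infinite systems in [5]. In [6] they allowed a new parameter $\lambda_r\in[\nu,2]$ at each iteration. They proved convergence when $\dim F=n$, and a linear rate when the parameters also stay away from $2$. In their experiments random parameters reached exact solutions quickly, and they recommended this choice. Two questions arise. How many iterations does an exact solution take, and how much can a good choice of parameters save?

One might expect a bound that is polynomial in $\kappa$ and independent of $n$. The linear rate has this form (Lemma 3). Moreover, if $\delta$ is known, projecting onto the tightened inequality $a_t'x\ge b_t+\delta$ solves $\sigma$ within $\kappa^2$ steps, by the perceptron argument [10]. Those steps, however, correspond to unbounded parameters. For other modified projection methods that terminate, see [7, 8].

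We show that the classical range $[0,2]$ behaves differently. For fixed $n$, and a most violated inequality at each step, the results are as follows.

- With parameters within $1/(16\kappa)$ of $2$, every system of condition at most $\kappa$ is solved in $O(\kappa^{n/2+5/2}\log\kappa)$ iterations (Theorem 5).
- For $n\ge5$ and large $\kappa$, some such system requires $\kappa^{n/2-1-o(1)}$ iterations, whatever parameters in $[0,2]$ are used (Corollary 8).
- For $n\ge5$ and large $\kappa$, no such choice improves the worst-case linear rate by more than a factor $O((n\ln\kappa)^3)$, during a number of digits that is exponential in $n$ (Corollary 9).

We know of no earlier termination bound for general semi-infinite systems that depends only on $n$ and $\kappa$. Nor do we know of a lower bound whose exponent of $\kappa$ grows with $n$, even for one fixed parameter.

Section 2 describes the algorithm and proves the upper bound. Section 3 constructs the slow system. Section 4 contains the consequences and an example.

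## 2 Projection algorithm and analysis of termination

**Algorithm 1** *Relaxation method with variable parameters.*

1. *Choose $x^0\in\mathbb R^n$, $\nu\in[0,2]$ and $\eta\in[0,1)$. Set $r=0$.*
2. *Let $\mu_r=\mu(x^r)$. If $\mu_r\le0$, stop.*
3. *Choose $t_r\in T$ with $\varepsilon_r:=\ell_{t_r}(x^r)\ge(1-\eta)\mu_r$.*
4. *Choose $\lambda_r\in[\nu,2]$. Put $h_r=\lambda_r\varepsilon_r$ and $x^{r+1}=x^r+h_ra_{t_r}$. Increase $r$ by one and return to Step 2.*

Any sequence produced in this way is a *run*. It is *exact* if $\eta=0$. No rule for choosing the parameters or breaking ties is assumed.

**Remark 2** Exact runs exist when $T$ is compact and the data are continuous. The proofs in [6] use only $\varepsilon_r>\mu_r/M$ with $M>2$, which does not ensure termination. Indeed, for $\{x_1\ge-t,\ t\in[0,1]\}$ and $x^0_1=-1$, one can always take $\varepsilon_r=c\mu_r$ with $1/M<c<1/2$. Then $x^r_1$ stays negative.

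Expanding the square gives, for every point $p$,
$$\|x^r-p\|^2-\|x^{r+1}-p\|^2=h_r\big((2-\lambda_r)\varepsilon_r-2\ell_{t_r}(p)\big).\tag{1}$$
In particular, the distance to each point of $F$ never increases. The next lemma combines the length estimate in [6, Theorem 3] with Robinson's error bound [11].

**Lemma 3** *Let $(\sigma,x^0)$ have condition at most $\kappa$, and let a run satisfy $h_r\ge\mu_r$ at each step. Then it stops at, or converges to, a point $\hat x\in F$. With $D_r=\|x^r-\hat x\|$, every infeasible iterate satisfies*
$$\mu_r\le D_r\le2\kappa\mu_r,\qquad \sum_{k\ge r}h_k\le2\kappa D_r.\tag{2}$$
*Moreover, $D_r$ is halved within $8\kappa^2$ steps.*

**Proof.** We have $\ell_t(\bar x)\le-\delta$ for all $t$. By (1), $\sum h_r<\infty$ and $\|x^r-\bar x\|\le\kappa\delta$. Thus an infinite run converges, and its limit is feasible because $\mu_r\le h_r\to0$. The inequality $\mu_r\le D_r$ follows from $\hat x\in F$.

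The point $p=(\delta x^r+\mu_r\bar x)/(\delta+\mu_r)$ is feasible, and $\|\hat x-p\|\le\|x^r-p\|\le\kappa\mu_r$. Hence $D_r\le2\kappa\mu_r$.

Now take $p=\hat x+\frac{D_r}{2\kappa\delta}(\bar x-\hat x)$. Since $D_r\le2\kappa\delta$, we have $\ell_t(p)\le-D_r/(2\kappa)$ for all $t$, and $\|p-\hat x\|\le D_r/2$. Summing (1) gives
$$\frac{D_r}{\kappa}\sum_{k\ge r}h_k\le\|x^r-p\|^2-\|\hat x-p\|^2\le2D_r^2 .$$
This proves (2). Finally, a step $k\ge r$ with $D_k>D_r/2$ has length greater than $D_r/(4\kappa)$, so there are at most $8\kappa^2$ such steps. ■

We also need a cap-counting argument, of the kind familiar from the approximation of convex bodies [2].

**Lemma 4** *Let $0<\eta<1$, and let $p_i,e_i\in\mathbb R^n$, $1\le i\le m$, be unit vectors with $(p_i-p_j)'e_i\ge\eta$ whenever $i<j$. Then $m\le n2^{n+1}\eta^{-(n+1)/2}$.*

**Proof.** Let $B$ be the closed unit ball, with volume $\omega_n$. The cap
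$$\{x\in p_i+B:\ e_i'(x-p_i)>1-\eta\}$$
does not meet $p_j+B$ for $j>i$. The caps are therefore disjoint subsets of $2B$. Each contains a cone of height $\eta$ and base radius $\sqrt\eta$, whose volume is $\omega_{n-1}\eta^{(n+1)/2}/n$. Since $\omega_n\le2\omega_{n-1}$, the result follows. ■

**Theorem 5** *Let $(\sigma,x^0)$ have condition at most $\kappa$. If $\eta\le1/(16\kappa)$ and $\nu\ge2-1/(16\kappa)$, then every run of Algorithm 1 stops after at most*
$$n\,8^{n+2}\,\kappa^{(n+5)/2}\,\lceil\log_2(32\kappa)\rceil$$
*iterations.*

**Proof.** We may take $\eta=1/(16\kappa)$. Since $(2-\eta)(1-\eta)\ge1$, Lemma 3 applies. Put $s_r=-\ell_{t_r}(\hat x)$, so that $0\le s_r\le D_r$.

Divide the run into consecutive stages, each ending as soon as the distance to $\hat x$ has been halved. Consider a stage that starts at distance $D$. By (1), its steps satisfy
$$\sum h_r\big((2-\lambda_r)\varepsilon_r+2s_r\big)\ge\tfrac34D^2 .$$
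By (2), one of them has $(2-\lambda_r)\varepsilon_r+2s_r\ge3D/(8\kappa)=6\eta D$. Hence $s_r\ge\frac52\eta D$. Mark this step $r$.

Let $j=\lceil\log_2(32\kappa)\rceil$, and let $k$ be a step at least $j$ stages later. Then $s_k\le D_k\le\eta D/2$. The inequality $t_k$ was already available at step $r$, so $\ell_{t_k}(x^r)\le\mu_r\le\varepsilon_r+\eta D$. Therefore
$$(a_{t_r}-a_{t_k})'(\hat x-x^r)=\varepsilon_r+s_r-\ell_{t_k}(x^r)-s_k\ge\eta D\ge\eta\|\hat x-x^r\|.$$
Lemma 4 now applies to the normals of the marked steps of every $j$-th stage. There are thus at most $jn8^{n+1}\kappa^{(n+1)/2}$ stages, and each has at most $8\kappa^2$ steps. ■

## 3 Rate of convergence for arbitrary parameters

In this section all runs are exact and $\lambda_r\in[0,2]$. We construct a system on which all of them are slow. The result is Theorem 7.

Write
$$x=(q,y,w,z)\in\mathbb R\times\mathbb R\times\mathbb R\times\mathbb R^{n-3},\qquad Y=|y|,\qquad W=\|(y,w,z)\| .$$
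Feasibility will require $q\le0$. To get there, a run must build up a large oscillation $W$, and this needs steps that are nearly reflections. Under such steps, $w$ acts as a clock that alternates among three kinds of inequalities.

- *Waiting* inequalities erase $z$.
- A *writing* inequality records the order of magnitude of $q$ in the direction of $z$.
- This record selects a *reading* inequality whose right-hand side has the correct size to damp the oscillation.

The mechanism works for as many orders of magnitude as there are distinguishable directions.

### 3.1 The system

Let $C_1\ge1200$ be a sufficiently large absolute constant. Let $n\ge5$, $\kappa\ge3$, and
$$\tau=(C_1n\ln\kappa)^{-1/2},\qquad \tau^{-6}\le K\le\kappa/2 .$$
Put
$$\rho=\frac2\kappa,\quad \theta=K\rho,\quad \gamma=\frac1{\tau^2K},\quad \phi=\frac{20}{\tau^2\sqrt K},\quad H=\big\lceil(2\phi)^{4-n}\big\rceil .$$
The constants in $O(\cdot)$ below are absolute and independent of $C_1$. By the choice of $C_1$, we may take $\tau$ as small as needed. We have
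$$\theta\le1,\qquad \rho\le\tau^6,\qquad\gamma\le\tau^4,\qquad \tau^2\phi^2=400\gamma,\qquad 4\le H\le\kappa^n .$$

Choose unit vectors $g_0,\dots,g_{H-1}\in\mathbb R^{n-3}$ with
$$0\le g_j'g_k\le1-\phi^2/2\qquad(j\ne k).\tag{3}$$
To obtain them, take a maximal $\phi$-separated subset of the ball of radius $1/2$ in $\mathbb R^{n-4}$. By comparison of volumes it has at least $H$ points. Lift these points to the upper unit hemisphere.

The system $\sigma$ consists of the inequalities
$$\alpha q\pm\beta y+cw+v'z\le s,\qquad \beta=\big(1-\alpha^2-c^2-\|v\|^2\big)^{1/2},$$
with both signs and with the following data.

| kind | level | $\alpha$ | $c$ | $v$ | $s$ |
|---|---|---|---|---|---|
| waiting | | $\rho$ | $-\tau^2-\lVert v\rVert^2$ | any, $\lVert v\rVert\le\tau$ | $0$ |
| writing | $0\le k<H$ | $\rho(2-k/H)$ | $\sin0.6$ | $\pm\tau g_k$ | $2\rho(2^{-k}-2^{-H})/H$ |
| writing | $H$ | $\rho$ | $\sin0.6$ | any, $\lVert v\rVert=\tau$ | $0$ |
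| reading | $0\le k<H$ | $\rho$ | $-\sin0.5$ | $\pm\tau g_k$ | $300\rho\tau^{-2}2^{-k}$ |
| reading | $H$ | $\rho$ | $-\sin0.5$ | any, $\lVert v\rVert=\tau/2$ | $0$ |

The normals are unit vectors, $\beta\ge0.8$, the index set is compact, and the data are continuous.

Take $x^0=(3/2,0,0,0)$. Since $\alpha\ge\rho$ and $s\ge0$, the set $F$ contains the origin and the ball of radius $3\rho/2$ about $-x^0$. So $(\sigma,x^0)$ has condition at most $\kappa$.

The inequalities of level $H$ give the first of the bounds
$$\mu(x)\ge\rho q+\tfrac\tau2W,\qquad\quad \mu(x)\le2\rho q+W\quad\text{if }q\ge0,\tag{4}$$
and the Cauchy–Schwarz inequality gives the second. Thus $F\subset\{q\le0\}$ and $d(x^0,F)=3/2$.

A most violated inequality has violation $\alpha q+\beta Y+cw+v'z-s$. A step of length $h$ on it gives
$$q^+=q-h\alpha,\qquad Y^+=|Y-h\beta|,\qquad w^+=w-hc,\qquad z^+=z-hv.\tag{5}$$
Let $s_r$ now denote the right-hand side of the inequality used at step $r$. Taking $p=0$ in (1), we obtain
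$$q_{r+1}^2+W_{r+1}^2=q_r^2+W_r^2-\Delta_r,\qquad \Delta_r=h_r\big((2-\lambda_r)\mu_r+2s_r\big)\ge0.\tag{6}$$

Finally, for $k\ge0$ define
$$G_k=\big[(1+\theta^2/50)2^{-k},\ (1-\theta^2/50)2^{1-k}\big].$$

### 3.2 Damping of the oscillation

**Lemma 6** *Suppose that $q_{r_0}\in G_k$ with $k<H$, and that $\theta q_{r_0}\le W_{r_0}\le3\theta q_{r_0}$. Let $r_1$ be the first index with $\sum_{r_0\le r<r_1}h_r\ge4\tau^{-2}W_{r_0}$, or $r_1=\infty$ if there is none. Then:*

*(a) $q_r\ge(1-\theta^2/100)\,q_{r_0}$ for every finite $r\in[r_0,r_1]$;*

*(b) if $r_1<\infty$, then $W_{r_1}/q_{r_1}^2\le W_{r_0}/q_{r_0}^2$.*

**Proof.** Divide all points, step lengths and right-hand sides by $W_{r_0}$. Let $Q_j$ be the number into which $2^{-j}$ is rescaled. In these units,
$$W_{r_0}=1,\qquad \frac1{3K}\le\rho q_{r_0}\le\frac1K,\qquad Q_k\le q_{r_0}\le2Q_k .$$
As long as the length travelled since $r_0$ is at most $5\tau^{-2}$, relations (4)–(6) give
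$$0\le q_{r_0}-q_r\le10\rho\tau^{-2}\le30\theta^2\gamma\,q_{r_0},\qquad q_{r_0}^2-q_r^2\le20\gamma,\tag{7}$$
together with $W_r^2\le1+20\gamma$ and $h_r\le3$. Since $4\tau^{-2}+3\le5\tau^{-2}$, these bounds hold up to $r_1$. This proves (a).

Let $r_1<\infty$. If $\sum_{r_0\le r<r_1}\Delta_r\ge140\gamma$, then (6) and (7) give
$$W_{r_1}^2\le1-120\gamma\le(q_{r_1}/q_{r_0})^4,$$
which is (b). We therefore assume
$$\sum_{r_0\le r<r_1}\Delta_r<140\gamma\tag{8}$$
and derive a contradiction.

Between $r_0$ and $r_1$ we now have $W_r=1+O(\tau^4)$, and $\mu_r\ge\tau/3$ by (4). Call a step *long* if $\lambda_r\ge1$, and *short* otherwise. A long step has $\Delta_r\ge(2-\lambda_r)\mu_r^2$, and a short one has $\Delta_r\ge h_r\mu_r$. Consequently,
$$\lambda_r=2-O(\tau^2)\ \text{ at long steps},\qquad \sum_{\text{short steps}}h_r=O(\tau^3).\tag{9}$$

*Step 1: $z$ becomes small.* Compare the selected inequality with one of the same kind that has $s=0$, $\alpha=\rho$, and a vector $v$ of norm at least $\tau/2$ in the direction of $z$. The two values of $\beta$ differ by at most $\tau^2$, and so do the two values of $c$. Also $\rho q\le\tau^6$. The selected $v$ therefore satisfies $v'z\ge\tau\|z\|/2-3\tau^2$. As $h\le3$,
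$$\|z^+\|^2\le\|z\|^2-h\tau(\|z\|-9\tau).$$
If $\|z\|\ge18\tau$, it follows that $\|z^+\|\le\|z\|-h\tau/4$. Otherwise $\|z^+\|\le21\tau$. Hence, after a travelled length of at most $5/\tau$,
$$\|z\|\le21\tau\tag{10}$$
holds up to $r_1$. We consider only this part of the run from now on.

*Step 2: the clock.* Let $\psi\in[-\pi/2,\pi/2]$ be the polar angle of $(Y,w)$. Then $(Y,w)=(\cos\psi,\sin\psi)+O(\tau^2)$. Put $\chi=0$, $0.6$ and $-0.5$ for waiting, writing and reading inequalities, respectively. In each case $(\beta,c)=(\cos\chi,\sin\chi)+O(\tau^2)$.

The largest violation within a kind is $\cos(\psi-\chi)+O(\tau^2)$, since every kind has members with $s=0$. Up to errors $O(\tau^2)$ in the thresholds, a step is therefore
$$\text{reading if }\psi<-0.25,\qquad\text{waiting if }-0.25<\psi<0.3,\qquad\text{writing if }\psi>0.3 .$$
By (9), a long step has $h=2\cos(\psi-\chi)+O(\tau^2)$. By (5), it sends $(Y,w)$ to $(\cos(\psi-2\chi),\sin(\psi-2\chi))+O(\tau^2)$; the thresholds ensure that $|\psi-2\chi|<1$. Thus
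$$\psi^+=\psi-2\chi+O(\tau^2).\tag{11}$$

All short steps together change $Y$, $w$ and $\psi$ by $O(\tau^3)$. For the rest of Step 2 we list only long steps.

A waiting step increases $w$ by an amount between $h\tau^2$ and $2h\tau^2$. So a string of consecutive waiting steps has total length at most $\tau^{-2}$. If it starts at $\psi\ge0.08$, it is followed by a writing step at $\psi=0.3+O(\tau^2)$.

After one step, (11) keeps $\psi$ in $[-0.91,0.76]$. From then on, a writing step ends at $\psi\le-0.43$ and is followed by a reading step. A reading step ends at $\psi>0.08$. The following therefore happen in order.

1. A reading step occurs, after at most one waiting string and one writing step.
2. At most three writing–reading pairs follow, since each lowers $\psi$ by $0.2+O(\tau^2)$. Then a waiting string starts at $\psi\ge0.08$.
3. After this string come a writing step at $\psi=0.3+O(\tau^2)$ and a reading step at $\psi=-0.9+O(\tau^2)$.
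4. A waiting string takes $\psi$ from $0.1+O(\tau^2)$ to $0.3+O(\tau^2)$.
5. A writing step follows, and then a reading step at $\psi=-0.9+O(\tau^2)$.

The length travelled from $r_0$ to the end of item 5 is at most $5/\tau+3\tau^{-2}+O(1)<4\tau^{-2}$. So all these steps occur before $r_1$.

*Step 3: erasing.* During item 4 we have $0.1-O(\tau^2)\le\psi\le0.3+O(\tau^2)$. At a waiting step, long or short, the selected $v$ is a nonnegative multiple of $z$. Its norm $\xi\in[0,\tau]$ maximizes
$$Y\big(1-\rho^2-(\tau^2+\xi^2)^2-\xi^2\big)^{1/2}-\xi^2w+\xi\|z\| .$$
The derivative of this function is $\|z\|-\xi m(\xi)$, where
$$m(\xi)=\cos\psi+2\sin\psi+O(\tau^2)>0 .$$
If $z=0$, then $v=0$. Otherwise $\xi m(\xi)\le\|z\|$, with equality unless $\xi=\tau$.

We have $z^+=(1-h\xi/\|z\|)z$, and
$$\frac{h\xi}{\|z\|}\le\frac2{1+2\tan\psi}+O(\tau^2)\le1.7 .$$
At a long step $h\ge1.9$, so (10) also gives $h\xi/\|z\|\ge\min\{h/m(\xi),\,h/21\}\ge1/12$. Thus each waiting step multiplies $z$ by a number of modulus at most $1$. For a long step the modulus is at most $11/12$.

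Until $\psi$ first exceeds $0.2$ in item 4, all steps are waiting steps. At least $\tau^{-2}/50$ of them are long, because each raises $w$ by at most $4.1\tau^2$ and $\sin0.2-\sin0.1>0.09$. At that moment,
$$\|z\|\le e^{-\tau^{-2}/600}\le\kappa^{-2n}<\rho^2/H.\tag{12}$$

*Step 4: writing.* Let $V_j$ be the value of $\alpha q+\beta Y-s$ for the writing inequalities of level $j$. Their values of $\beta$ at consecutive levels differ by $O(\rho^2/H)$. Using (7), we get
$$V_j-V_{j+1}=\frac\rho H\big(q_{r_0}-Q_j+O(\rho\tau^{-2})\big),\qquad 0\le j<H .$$
The number $q_{r_0}-Q_j$ is negative for $j<k$ and positive for $j\ge k$. By the definition of $G_k$, its modulus is at least
$$\theta^2Q_k/50\ge\theta/300\ge\rho\tau^{-6}/300 .$$
Therefore $V_k\ge V_j+\rho^2/H$ for all $j\ne k$.

Let $z^\perp$ be the component of $z$ orthogonal to $g_k$. Every writing inequality has $v'z\le\tau|g_k'z|+\tau\|z^\perp\|$, and level $k$ attains $\tau|g_k'z|$. So while $\|z^\perp\|<\rho^2/H$, any writing step has level $k$ and leaves $z^\perp$ unchanged. Waiting steps do not increase $\|z^\perp\|$.

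By induction, $\|z^\perp\|<\rho^2/H$ from the moment of (12) through the long writing step of item 5. Just before that step, $\|z\|=O(\tau^4)$ by (9). Its length is $2\cos0.3+O(\tau^2)>1.91$. Hence just after it,
$$|g_k'z|\ge1.905\,\tau,\qquad \|z^\perp\|<\rho^2/H\le\gamma .$$

*Step 5: reading.* Now $\psi=-0.9+O(\tau^2)$, so all steps up to and including the next long one are reading steps. The reading inequalities of level $k$ have right-hand side
$$s=300\rho\tau^{-2}Q_k\in[50\gamma,300\gamma].$$

Suppose that $|g_k'z|\ge1.9\tau$ and $\|z^\perp\|\le\gamma$. By (3), the largest violation at level $k$ exceeds that at any other level $j<H$ by at least
$$0.95\,\tau^2\phi^2-301\gamma=79\gamma>0 .$$
At level $H$ the coefficient $\beta$ is larger by at most $\tau^2/2$, and $Y\le1$. So level $k$ exceeds level $H$ by at least
$$0.95\,\tau^2-\tau^2/2-301\gamma>0 .$$
The selected inequality therefore has level $k$.

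Short steps on such inequalities leave $z^\perp$ unchanged and alter $g_k'z$ by $O(\tau^4)$ in total. So the two supposed bounds persist, and the long reading step also has level $k$. Its length is $2\cos0.4+O(\tau^2)>1.8$. By (6), it has $\Delta_r\ge2\cdot1.8\cdot50\gamma=180\gamma$. This contradicts (8). ■

**Theorem 7** *There is an absolute constant $C$ with the following property. Let $n\ge5$, $\kappa\ge3$ and $(Cn\ln\kappa)^3\le K\le\kappa/2$. Then there is a pair $(\sigma,x^0)$ in $\mathbb R^n$ of condition at most $\kappa$, with compact index set and continuous data, such that every exact run with parameters in $[0,2]$ satisfies*
$$d(x^r,F)\ge e^{-60Kr/\kappa^2}\,d(x^0,F)>0\qquad\text{for all}\quad r\le\frac{\kappa^2}{120K}\left(\frac{\sqrt K}{Cn\ln\kappa}\right)^{n-4}.$$

**Proof.** Take $C=40C_1$ and the system of Section 3.1. Then $H\ge(\sqrt K/(Cn\ln\kappa))^{n-4}$. We claim that
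$$q_r>0,\qquad W_r\le3\theta q_r\tag{13}$$
whenever $q_r\ge2^{1-H}$. Note first that, by (4) and (5), property (13) implies
$$q_{r+1}\ge(1-14\rho\theta)\,q_r\ge(1-\theta^2/100)\,q_r.\tag{14}$$

Call $r$ a *checkpoint of level* $k$ if $q_r\in G_k$ and
$$W_r\le\tfrac65\,\theta\,2^kq_r^2.\tag{15}$$
The index $0$ is a checkpoint of level $0$. Let $r_0$ be a checkpoint of level $k<H$, so that $W_{r_0}\le2.4\,\theta q_{r_0}$. We show that (13) holds from $r_0$ onwards, either forever or up to a later checkpoint of level $k$ or $k+1$.

If $W_{r_0}<\theta q_{r_0}$, put $r_1=r_0+1$. Otherwise take $r_1$ from Lemma 6. By (14) or Lemma 6(a), and then (6), we have on $[r_0,r_1]$
$$q_r\ge(1-\theta^2/100)\,q_{r_0}\ge2^{-k},\qquad W_r^2\le W_{r_0}^2+\theta^2q_{r_0}^2/50 .$$
So (13) holds there. If $r_1$ is finite, then (15) holds at $r_1$. In the first case this follows from $W_{r_1}\le1.03\,\theta q_{r_1}$, and in the second from Lemma 6(b).

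If $q_{r_1}\in G_k$, we have found the next checkpoint. Otherwise $q_{r_1}<(1+\theta^2/50)2^{-k}$, and hence $W_{r_1}\le1.25\,\theta2^{-k}$. For $r\ge r_1$ with $q_r\ge(1-\theta^2/25)2^{-k}$, relation (6) gives
$$W_r^2\le(1.25^2+0.12)\,\theta^24^{-k},\qquad\text{so}\qquad W_r\le1.4\,\theta q_r .$$
By (14), the first value $q_r\le(1-\theta^2/50)2^{-k}$, if there is one, is still in this range. Its index is a checkpoint of level $k+1$.

Since $q_r$ is nonincreasing and $G_H\subset(0,2^{1-H})$, the claim follows.

Now $14\rho\theta=56K/\kappa^2$ is small, so (14) gives $q_r\ge e^{-60Kr/\kappa^2}q_0$ as long as the right-hand side is at least $2^{1-H}$. As $H\ge4$, this covers all $r\le\kappa^2H/(120K)$. Finally, $d(x^r,F)\ge q_r$ and $d(x^0,F)=q_0$. ■

## 4 Consequences and an example

The largest admissible $K$ gives the bound on termination.

**Corollary 8** *Let $n\ge5$, $\kappa\ge3$ and $\kappa\ge2(Cn\ln\kappa)^3$. There is a pair $(\sigma,x^0)$ in $\mathbb R^n$ of condition at most $\kappa$ on which every exact run with parameters in $[0,2]$ makes more than*
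$$N=\frac{\kappa^{n/2-1}}{60\,(2Cn\ln\kappa)^{n-4}}$$
*iterations. The system can be taken to be finite.*

**Proof.** The first statement is Theorem 7 with $K=\kappa/2$.

For the second, take increasing finite sets $T_i$ whose union is dense in $T$. The corresponding subsystems have condition at most $\kappa$, and their functions $\mu$ converge to that of $\sigma$ uniformly on bounded sets. Suppose that each has an exact run that stops within $N$ steps. Pass to a subsequence along which the number of steps is constant and all indices and parameters converge. The limit, truncated at its first feasible point, is an exact run for $\sigma$ that stops within $N$ steps. This is impossible. ■

The smallest admissible $K$ gives the bound on the linear rate.

**Corollary 9** *Under the same assumptions, there is a pair of condition at most $\kappa$ with the following property. For $0<L\le\frac12(Cn\ln\kappa)^{(n-4)/2}$, every exact run with parameters in $[0,2]$ needs at least*
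$$\frac{\kappa^2L}{60\,(Cn\ln\kappa)^3}$$
*iterations to reach $d(x^r,F)\le e^{-L}d(x^0,F)$.*

**Proof.** Apply Theorem 7 with $K=(Cn\ln\kappa)^3$. ■

For comparison, Lemma 3 and the inequality $D_0\le2d(x^0,F)$ show that every exact run with parameters in $[1,2]$ achieves this reduction in $O(\kappa^2(L+1))$ iterations.

For pure reflection, exponential growth in $n$ already occurs at bounded condition.

**Example 10** Fix a unit vector $e\in\mathbb R^n$. For large $n$ there are $m=2^{\Omega(n)}$ unit vectors $v_0,\dots,v_{m-1}$ orthogonal to $e$ with $|v_j'v_k|\le1/15$ for $j\ne k$. Normalized random sign vectors have this property, by Hoeffding's inequality. Put
$$a_r=\tfrac14e+\tfrac{\sqrt{15}}4v_r,\qquad x^0=0,\qquad x^{r+1}=x^r+2\cdot4^{-r}a_r,\qquad b_r=a_r'x^r+4^{-r}.$$
Then $0\le a_j'a_k\le1/8$ for $j\ne k$. Hence $\ell_r(x^r)=4^{-r}$, while $\ell_k(x^r)<0$ for $k<r$. For $k>r$,
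$$\ell_k(x^r)\le4^{-k}+\tfrac14\sum_{j\ge r}4^{-j}\le\tfrac7{12}\,4^{-r}.$$
So $x^0,\dots,x^m$ is the only exact run with $\lambda_r\equiv2$, and it has $m$ steps. Since $b_k=\ell_k(x^0)\le1$ for all $k$, the unit ball about $8e$ is feasible. The condition is therefore at most $8$.

## 5 Conclusions

For fixed $n\ge5$, the worst-case number of iterations that the exact relaxation method needs to reach a solution is $\kappa^{n/2+O(1)}$. This is true for reflection, and it remains true when the best sequence of parameters in $[0,2]$ is chosen separately for each system. The advantage of random parameters observed in [6] thus does not extend to a general bound polynomial in $n$ and $\kappa$. Our lower bounds concern specially constructed systems and say nothing against that advantage on typical ones.

The additive constant in the exponent remains open. Theorem 5 and Corollary 8 place it between $-1$ and $5/2$.
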